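# Kernel K-means Sampling: A Nyström Scheme That Can Need Exponentially Many Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster centroids are widely regarded as better Nyström samples than random instances. We prove that fully optimized centroids can be exponentially worse. The cause is an exact collapse: a kernel K-means solution that cannot be improved by relocating one center is invariant under every sufficiently small reflection symmetry of the data, provided that its centers are separated from the data in feature space.

For the Gaussian kernel and independent features $X_j=\pm j^{-b/2}$ with fair signs and $b>1$, the clusters depend on only $O(\log K)$ features. Spectral error $\epsilon$ then takes $K=\exp(\epsilon^{-1/b+o(1)})$ clusters, while $O(\epsilon^{-1}\log(1/\epsilon))$ random samples suffice. A stretched exponential bound holds for other bounded, independent, symmetric features.

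For normal K-means on a Gaussian distribution, we prove a collapse at every local minimum and for every covariance spectrum. The centroids are orthogonal to all principal directions of variance below $\lambda_{O(\log K)}/3$. The lower bounds concern distributions, including suitable symmetric finite data sets. For optimal kernel K-means they extend to large random samples when the Nyström inverse has a fixed ridge.

**Contents.** 1 Introduction. 2 Preliminaries and Related Work. 3 The Kernel K-means Sampling. 4 The Normal K-means Sampling. A Analysis in Section 3. B Analysis in Section 4.

## 1 Introduction

Zhang & Kwok (2010) take the centroids of normal K-means as Nyström samples, and this choice performs very well in experiments (Kumar et al., 2012). Lim et al. (2015) argue that kernel K-means is better motivated, because its objective is a constrained form of the kernel PCA objective. Both analyses bound the error through the clustering cost. They leave open how many clusters are needed to recover the principal directions.

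We answer this question for two families of distributions, as summarized in Tbl 1. The centroids have exactly zero component along weak directions, so no processing of their span can recover those directions.

**Table 1:** Number of samples needed for spectral error $\epsilon$, for infinite-dimensional data with variances $\lambda_j\asymp j^{-b}$, $b>1$. The features are independent and symmetric. The solution types are given in Def 1.

| sampling | solutions | kernel | features | number of samples |
|---|---|---|---|---|
| uniform (Prop 1, known) | – | bounded | any | $O(\epsilon^{-1}\log\frac1\epsilon)$ |
| kernel K-means (Cor 1) | swap-stable | Gaussian | binary | $\exp(\epsilon^{-1/b+o(1)})$ |
| kernel K-means (Cor 1) | swap-stable | Gaussian | bounded by $O(\sqrt{\lambda_j})$ | $\exp(\Omega(\epsilon^{-1/(2b)}))$ |
| normal K-means (Cor 3) | all local minima | Gaussian | Gaussian | $\exp(\Omega(\epsilon^{-1/b}))$ |
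| either (Cor 3) | all local minima | linear | Gaussian | $\exp(\Theta(\epsilon^{-1/b}))$ |

Both proofs examine the cluster boundaries. A centroid can have a component along a weak direction only if a lot of mass lies near a boundary. That same mass would let a center lower the cost by moving along a stronger direction. We show that $K$ clusters cannot exhaust more than $O(\log K)$ strong directions, so such a move is available.

## 2 Preliminaries and Related Work

### 2.1 The Nyström Methods

Let $X$ have law $P$ on a separable Hilbert space. Let $\kappa$ be a kernel with reproducing kernel Hilbert space $\mathcal F$ and feature map $\phi$, where $E\,\kappa(X,X)<\infty$. Define $\mathbf\Phi f=E[f(X)\phi(X)]$ on $L^2(P)$, and put $\mathbf K=\mathbf\Phi^*\mathbf\Phi$. If $P$ is uniform on $n$ instances, $\mathbf K$ is the kernel matrix divided by $n$.

Given samples $\mathbf W=[w_1,\dots,w_K]$ in $\mathcal F$, the standard and one-shot Nyström methods both return $\tilde{\mathbf K}_k=\mathbf\Phi^*\mathbf Q\mathbf\Phi$. Here $\mathbf Q$ is an orthogonal projector of rank at most $k$ onto a subspace of $\mathrm{col}(\mathbf W)$ (Lim et al., 2015, Lemma 2). With $\mathbf P_W$ the projector onto $\mathrm{col}(\mathbf W)$, define

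$$\mathrm{Err}(\mathbf W)=\|\mathbf\Phi^*(\mathbf I-\mathbf P_W)\mathbf\Phi\|_2=\sup\{E\,h(X)^2:\ \|h\|_{\mathcal F}\le1,\ h\perp \mathrm{col}(\mathbf W)\}.\tag{1}$$

Since $\mathbf Q\preceq\mathbf P_W$, both methods satisfy, for every $k$,

$$\|\mathbf K-\tilde{\mathbf K}_k\|_F\ \ge\ \|\mathbf K-\tilde{\mathbf K}_k\|_2\ \ge\ \mathrm{Err}(\mathbf W).\tag{2}$$

Our benchmark is uniform sampling.

**Proposition 1** (Rudi et al., 2015, Lemma 6). *Let $\kappa(x,x)\le1$ and $0<\epsilon\le1/2$. If $w_i=\phi(x_i)$ for $K\ge C\epsilon^{-1}\log(1/\epsilon)$ independent draws from $P$, where $C$ is an absolute constant, then $\mathrm{Err}(\mathbf W)\le\epsilon$ with probability at least $0.9$.*

### 2.2 The K-means Sampling

For $K\ge2$, the kernel K-means cost is $D(\mathbf W)=E\min_i\|\phi(X)-w_i\|^2$. Normal K-means is the case $\phi(x)=x$. Global minimizers exist (see Pagès, 2007). Rescaling the centroids, for instance by using $L_2$ normalized membership vectors, does not change $\mathrm{Err}(\mathbf W)$.

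**Definition 1.** $\mathbf W$ is *swap-stable* if replacing one center by any other point cannot lower $D$. It is *locally stable* if its centers are distinct and each is a local minimizer of $D$ when the others are held fixed.

Every global minimizer is swap-stable. Single swaps are the moves of the local search of Kanungo et al. (2004), here with unrestricted candidates.

We write the margin of the $i$-th center as

$$m_i(x)=\tfrac12\min_{l\ne i}\big(\|\phi(x)-w_l\|^2-\|\phi(x)-w_i\|^2\big).$$

Its cluster is $C_i=\{m_i>0\}$, with mass $p_i=P(C_i)$.

The error bounds of Zhang & Kwok (2010), Lim et al. (2015) and Oglic & Gärtner (2017) are upper bounds derived from the clustering cost. The closest work on the span of the centroids comes from quantization. For Gaussian data this span is generated by principal directions (Tarpey et al., 1995; Luschgy & Pagès, 2002). For global minimizers and regularly varying eigenvalues, its dimension is $\Omega(\log K)$ (Luschgy & Pagès, 2005). Those results concern the linear kernel, and the dimension bound relies on the optimal value of the cost.

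## 3 The Kernel K-means Sampling

In this section, we first state a collapse theorem for arbitrary kernels and data. We then use it to count the clusters needed for radial kernels.

### 3.1 Invariance under Small Symmetries

**Definition 2.** For $s>0$, a point $w\in\mathcal F$ is *$s$-separated* if there are $u_0,u_1,u_2\in\mathcal F$ of norm at most one such that $\max_r|\langle u_r,\phi(X)-w\rangle|\ge\sqrt s$ almost surely.

**Theorem 1.** *Let $R$ be a measurable involution that preserves $P$ and satisfies $\kappa(Rx,Rx')=\kappa(x,x')$. Let $\mathbf W$ be swap-stable, with every $p_i>0$ and every center $s$-separated. If*

$$\delta:=\operatorname{ess\,sup}\|\phi(X)-\phi(RX)\|^2<s/24,$$

*then every center, viewed as a function, is invariant under $R$, and so is every cluster.*

### 3.2 The Number of Clusters

**Assumption 1.** $\kappa(x,x')=\int e^{-t\|x-x'\|^2}\pi(dt)$, where $\pi$ is a probability measure on $(0,\infty)$ with finite mean.

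This includes the Gaussian kernel with any bandwidth and the rational quadratic kernels.

**Assumption 2.** $X$ has $d_0\le\infty$ independent symmetric coordinates. For some $b>1$ and $B\ge1$, their variances satisfy $B^{-1}j^{-b}\le\lambda_j\le Bj^{-b}$, and $|X_j|\le B\sqrt{\lambda_j}$. We set $\alpha=1$ if also $|X_j|\ge\sqrt{\lambda_j}/B$ for all $j$, as for binary features. Otherwise we set $\alpha=2$.

In this subsection and in Section A, the positive constants $c,C$ depend only on $\pi$, $b$ and $B$.

**Theorem 2.** *Under Assumptions 1 and 2, let $J=\lceil C(\log K)^\alpha\rceil$ and suppose that $J\le d_0$. For every swap-stable $\mathbf W$ and every $j\ge J$, all clusters are invariant under changing the sign of $X_j$. Moreover,*

$$\mathrm{Err}(\mathbf W)\ge c\,(\log K)^{-\alpha b}.$$

For example, consider the finite data set $\prod_{j\le d_0}\{\pm j^{-b/2}\}$, which has $n=2^{d_0}$ instances. For all $2\le K\le n^c$, its optimal kernel K-means clusters depend only on the first $O(\log K)$ features.

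**Corollary 1.** *Under Assumptions 1 and 2 with $d_0=\infty$, let $K(\epsilon)$ be the least $K\ge2$ for which some swap-stable $\mathbf W$ has $\mathrm{Err}(\mathbf W)\le\epsilon$. For $0<\epsilon\le1/2$,*

$$\exp\big(c\,\epsilon^{-1/(\alpha b)}\big)\le K(\epsilon)\le\exp\big(C\epsilon^{-1/b}\log(1/\epsilon)\big).$$

*Furthermore, let $\mathbf K_k$ be the best rank-$k$ approximation of $\mathbf K$. For every swap-stable $\mathbf W$, both Nyström methods satisfy*

$$\|\mathbf K-\tilde{\mathbf K}_k\|_F\ge\frac{c\sqrt k}{(\log K)^{\alpha b}}\,\|\mathbf K-\mathbf K_k\|_F .$$

Thus the exponent $1/b$ is sharp when $\alpha=1$. For both values of $\alpha$, the normalized error diverges whenever $K$ is polynomial in $k$.

**Corollary 2.** *Under the hypotheses of Thm 2, fix $K$ and a ridge $\eta>0$. Let $\mathbf W_n$ be the centroids of an optimal kernel K-means clustering of $n$ independent draws from $P$. Almost surely,*

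$$\liminf_{n\to\infty}\big\|\mathbf K-\mathbf\Phi^*\mathbf W_n(\mathbf W_n^*\mathbf W_n+\eta\mathbf I)^{-1}\mathbf W_n^*\mathbf\Phi\big\|_2\ge c\,(\log K)^{-\alpha b}.$$

**Remark 1.** The constant in Cor 2 does not depend on $\eta$, but the proof needs $\eta>0$. Sampling noise moves the centroids slightly out of the invariant subspace, and an exact pseudo-inverse can amplify this displacement. Stopping the clustering early can have a similar effect. We prove no lower bound in these two situations, so our results are consistent with the published experiments. They show that optimality for the clustering objective does not by itself account for the observed accuracy.

## 4 The Normal K-means Sampling

In this section, we treat Gaussian data, where local stability is enough and no assumption on the spectrum is needed.

Let $X\sim N(0,\Sigma)$, with $\Sigma$ injective and of finite trace. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros in finite dimension. Every local minimizer of the cost is locally stable, since separating two coincident centers lowers the cost.

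**Theorem 3.** *Let $a_1,\dots,a_K$ be locally stable for normal K-means. Let $U$ be their span and $d=\dim U$. Then $U$ is invariant under $\Sigma$. Let $\mu$ be the smallest eigenvalue of $\Sigma$ on $U$, and let $\lambda$ be the largest on $U^\perp$, with $\lambda=0$ if $U^\perp=\{0\}$. Then:*

*(a) $\lambda\le2\mu$.*

*(b) $\#\{j:\lambda_j>3\mu\}\le C_0\log K$, where $C_0$ is an absolute constant.*

*(c) If $\lambda>0$, then $K\le2\prod_{j\le d}(2e\lambda_j/\lambda)$.*

By (b), all centroids are orthogonal to every eigenvector whose eigenvalue is below $\lambda_{\lfloor C_0\log K\rfloor+1}/3$.

**Corollary 3.** *Suppose that $\lambda_j\asymp j^{-b}$ for all $j\ge1$, with $b>1$. Every locally stable solution has $d=\Theta(\log K)$, and:*

*(a) For the linear kernel and $w_i=a_i$, $\mathrm{Err}(\mathbf W)=\Theta((\log K)^{-b})$.*

*(b) Under Assumption 1, $\mathrm{Err}(\mathbf W)=\Omega((\log K)^{-b})$, both for $w_i=\phi(a_i)$ and for $w_i=E[\phi(X)\mid C_i]$.*

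*The implied constants depend only on the spectrum and the kernel.*

**Remark 2.** The two choices in (b) are the scheme of Zhang & Kwok (2010) and the membership-vector variant of Lim et al. (2015, Remark 5). The bound applies whenever Lloyd's algorithm on $P$ converges to a local minimum. It does not cover saddle points.

**Remark 3.** Reverse water-filling in rate-distortion theory suggests the logarithmic scale. For global minimizers, Luschgy & Pagès (2005) conjectured $d\sim(2/b)\log K$. Thm 3 shows that this order is forced by local stability alone. We make no claim about the constant.

## A Analysis in Section 3

Two identities are used throughout. Replacing $w_i$ by $w_i+h$ lowers $D$ by

$$2E\big[(m_i+\xi)_+-(m_i)_+\big],\qquad \xi=\langle h,\phi(X)-w_i\rangle-\tfrac12\|h\|^2.\tag{3}$$

For real $m$ and $\xi$, say that $\xi$ *opposes* $m$ if $m>0>\xi$ or $m\le0<\xi$. Checking the four cases gives

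$$(m+\xi)_+-m_+=\xi\,\mathbf 1\{m>0\}+(|\xi|-|m|)_+\,\mathbf 1\{\xi\text{ opposes }m\}.\tag{4}$$

### A.1 The Proof of Theorem 1

We begin by showing that stability leaves little mass near the boundaries. Margin conditions of a similar form are used as an assumption by Levrard (2015). A gap between clusters also appears in the analysis of Hartigan's method by Telgarsky & Vattani (2010).

**Lemma 1.** *If $\mathbf W$ is swap-stable and $w_i$ is $s$-separated, then $P(0\le m_i\le t)\le24\,p_it/s$ for all $t\ge0$.*

*Proof.* Let $0<t\le s/8$, and consider the six moves $h=\pm4t\,u_r/\sqrt s$. Each satisfies $\|h\|^2/2\le8t^2/s\le t$. Sum Eqn (4) over these moves.

The parts linear in $h$ cancel, so the first terms add up to at least $-(48t^2/s)\mathbf 1\{m_i>0\}$.

Suppose that $|m_i|\le t$. By separation, one move has $\xi\ge3t$ and another has $\xi\le-3t$. One of these opposes $m_i$, so the second terms add up to at least $2t$.

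By swap stability and Eqn (3), the sum has nonpositive expectation. Hence

$$2t\,P(|m_i|\le t)\le48\,p_it^2/s.$$

Letting $t\to0$ gives $P(m_i=0)=0$. For $t>s/8$ the claimed bound is at least $p_i$, so it holds as well. □

Now we prove Thm 1. We have $w_i=E[\phi(X)\mid C_i]$, since otherwise moving $w_i$ to this mean would lower $D$.

The map $\hat Rh=h\circ R$ is a unitary involution of $\mathcal F$, and $\hat R\phi(x)=\phi(Rx)$. Put

$$z(x)=\phi(x)-\phi(Rx),\qquad M=\max_l\|w_l-\hat Rw_l\|.$$

Since $\hat Rz=-z$, almost surely

$$|\langle w_l,z(X)\rangle|=\tfrac12|\langle w_l-\hat Rw_l,z(X)\rangle|\le\tfrac12M\sqrt\delta .$$

The margin $m_i$ is a minimum of functions of the form $\langle w_i-w_l,\phi(x)\rangle+\text{const}$. Therefore $|m_i(X)-m_i(RX)|\le M\sqrt\delta$.

The set $C_i\cap RC_i$ is invariant under $R$, and $z(Rx)=-z(x)$. So $z$ integrates to zero over this set, and

$$p_i(w_i-\hat Rw_i)=E\big[z(X)\,\mathbf 1\{X\in C_i,\ RX\notin C_i\}\big].$$

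On the event inside the expectation, $0<m_i(X)\le M\sqrt\delta$. By Lem 1,

$$p_i\|w_i-\hat Rw_i\|\le\sqrt\delta\cdot24\,p_iM\sqrt\delta/s .$$

Maximizing over $i$ gives $M\le(24\delta/s)M$, and so $M=0$. The centers are therefore invariant, and so are the margins and the clusters. □

### A.2 The Proof of Theorem 2

Two lemmas supply the separation required by Thm 1.

**Lemma 2.** *Under Assumption 1, $\|\phi(x)-\phi(x')\|^2\le C\|x-x'\|^2$. There is also a function $\psi(x)\in(0,1]$, depending only on $\|x\|$ and nonincreasing in it, with the following property. For every unit vector $v$, the functions $h_r(x)=\langle v,x\rangle^r\psi(x)$, $r=0,1,2$, lie in $\mathcal F$ and have norm at most $C$.*

*Proof.* The first claim follows from $2-2\kappa(x,x')\le2\|x-x'\|^2\int t\,\pi(dt)$.

Choose $t_0>0$ with $\pi([t_0,\infty))>0$, and set $\psi(x)=\int_{t\ge t_0}e^{-t\|x\|^2}\pi(dt)$. Expanding $e^{2t\langle x,x'\rangle}$ shows that

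$$x\mapsto\Big(\sqrt{(2t)^r/r!}\;e^{-t\|x\|^2}x^{\otimes r}\Big)_{t>0,\ r\ge0}$$

is a feature map for $\kappa$, where $t$ is integrated against $\pi$. The function $h_r$ is the inner product of this map with $\sqrt{r!/(2t)^r}\,\mathbf 1\{t\ge t_0\}\,v^{\otimes r}$. Thus $\|h_r\|_{\mathcal F}^2\le r!/(2t_0)^r$. □

The next proof uses the entropy argument for Chang's inequality (Impagliazzo et al., 2014).

**Lemma 3.** *Under Assumptions 1 and 2, let $P(A)\ge p>0$, and suppose that $N=\lceil C\log(2/p)\rceil\le d_0$. Then $w=E[\phi(X)\mid A]$ is $cN^{-\alpha b}$-separated.*

*Proof.* Since $X$ is bounded, $\psi(X)\ge\psi_0$ for a constant $\psi_0>0$. Let $Q$ be the probability measure proportional to $\psi\mathbf 1_A\,dP$. Its density with respect to $P$ is at most $1/(\psi_0p)$. As $P$ is a product measure, the marginals satisfy

$$\sum_{j\le N}\mathrm{KL}(Q_j\|P_j)\le\mathrm{KL}(Q\|P)\le\log\frac1{\psi_0p}.$$

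By Pinsker's inequality and the choice of $N$, some $j\le N$ has total variation distance at most $1/(8B^2)$ between $Q_j$ and $P_j$. For this $j$,

$$|E_QX_j|\le\frac{\sqrt{\lambda_j}}{4B},\qquad E_QX_j^2\ge\frac{7\lambda_j}8,\qquad \mathrm{Var}_Q X_j\ge\frac{\lambda_j}2.$$

Apply Lem 2 with $v$ the $j$-th coordinate vector. Put $\bar h_r=E[h_r(X)\mid A]$ and

$$\Delta_r(x)=\bar h_r-h_r(x)=\langle h_r,w-\phi(x)\rangle.$$

We have $\bar h_r=\bar h_0E_QX_j^r$ and $\bar h_0\ge\psi_0$. Consequently, for every $x$,

$$\Delta_2-2x_j\Delta_1+x_j^2\Delta_0=\bar h_0\,E_Q(X_j-x_j)^2\ge\psi_0\lambda_j/2,$$

$$\Delta_1-x_j\Delta_0=\bar h_0\,(E_QX_j-x_j).$$

The coordinate $x_j$ is bounded on the support of $P$. The first identity therefore gives $\max_r|\Delta_r|\ge c\lambda_j$ there. If $\alpha=1$, then $|E_QX_j-x_j|\ge\sqrt{\lambda_j}/(2B)$, and the second identity gives $\max_r|\Delta_r|\ge c\sqrt{\lambda_j}$.

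The lemma follows by taking $u_r=h_r/C$ and using $\lambda_j\ge N^{-b}/B$. □

Now we prove Thm 2. Assign each point to a nearest center, breaking ties by index, and call the resulting sets $A_1,\dots,A_K$. Swap stability gives $w_i=E[\phi(X)\mid A_i]$ whenever $P(A_i)>0$.

*No cluster is very small.* Some $A_l$ has mass at least $1/K$. By Lem 3, $w_l$ is $s_0$-separated with $s_0=c(\log K)^{-\alpha b}\le1$. Hence, for one of the six vectors $u=\pm u_r$, the set

$$A_l\cap\{\langle u,\phi(x)-w_l\rangle\ge\sqrt{s_0}\}$$

has mass at least $1/(6K)$.

Fix $i\ne l$, and replace $w_i$ by $w_l+\sqrt{s_0}\,u$. Each point of the displayed set saves at least $s_0$ by moving to the new center. Each point of $A_i$ can move to $w_l$ at cost at most $4$, since $\|\phi(x)\|=1$ and $\|w_l\|\le1$. Swap stability forces

$$P(A_i)\ge s_0/(24K).$$

This bound also holds for $i=l$.

*Invariance.* We have $\log(48K/s_0)=O(\log K)$. A second use of Lem 3 shows that every center is $s$-separated, with $s=c(\log K)^{-\alpha b}$. Both uses are valid, because $N\le J\le d_0$ when the constant in $J$ is large enough. By Lem 1 ties have probability zero, so $p_i=P(A_i)>0$.

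Let $R$ change the sign of coordinate $j\ge J$. It preserves $P$ and $\kappa$. By Lem 2, $\delta=O(J^{-b})$, which is below $s/24$ when the constant in $J$ is large enough. Thm 1 now gives the invariance.

*The error.* The function $h(x)=x_J\psi(x)$ is odd in $x_J$. Thus $\langle h,w_i\rangle=E[h(X)\mid C_i]=0$ for every $i$. Also $\|h\|_{\mathcal F}\le C$ and $E\,h(X)^2\ge\psi_0^2\lambda_J$. Eqn (1) yields $\mathrm{Err}(\mathbf W)\ge c(\log K)^{-\alpha b}$. □

### A.3 The Proof of Corollary 1

The lower bound on $K(\epsilon)$ is a rearrangement of Thm 2. Since $\mathrm{tr}\,\mathbf K=1$, we have

$$\|\mathbf K-\mathbf K_k\|_F^2\le\lambda_{k+1}(\mathbf K)\,\mathrm{tr}\,\mathbf K\le1/k.$$

Together with Eqn (2) and Thm 2, this gives the last claim.

For the upper bound, let $D_K^*$ be the optimal cost. Put $N=\lceil\epsilon^{-1/b}\rceil$ and $L=\lceil\epsilon^{-1/2}\rceil$. Round the first $N$ coordinates of $X$ to multiples of $\sqrt\epsilon$, and set the others to zero. The result takes at most $K_0=\lceil C/\sqrt\epsilon\,\rceil^N$ values. Using their feature vectors as centers, Lem 2 gives

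$$D^*_{K_0}=O(N\epsilon+N^{1-b})=O(N\epsilon).$$

Suppose that an optimal $\mathbf W$ with $K$ centers has $\mathrm{Err}(\mathbf W)>\epsilon$. Choose a unit $h\perp\mathrm{col}(\mathbf W)$ with $E\,h(X)^2>\epsilon$. We have $|h(x)|\le1$ and

$$\|\phi(x)-w_i-th\|^2=\|\phi(x)-w_i\|^2-h(x)^2+(h(x)-t)^2.$$

The centers $w_i+(r/L)h$, with integers $|r|\le L$, therefore give

$$D^*_{(2L+1)K}\le D_K^*-3\epsilon/4.$$

Starting from $K_0$, this can happen only $O(N)$ times in succession. So for some $K\le K_0(2L+1)^{O(N)}$, an optimal solution has error at most $\epsilon$. □

### A.4 The Proof of Corollary 2

The support of $P$ is compact, and so is the closed convex hull $Z$ of its image under $\phi$. All centroids lie in $Z$. Projecting centers onto $Z$ does not increase $D$, so the minimum of $D$ over $Z^K$ is its global minimum.

On $Z^K$ the loss is bounded and uniformly Lipschitz in $\mathbf W$. Almost surely, the empirical cost therefore converges to $D$ uniformly on $Z^K$. Every limit point of $(\mathbf W_n)$ is then a global minimizer of $D$.

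The operator $\mathbf W(\mathbf W^*\mathbf W+\eta\mathbf I)^{-1}\mathbf W^*$ is continuous in $\mathbf W$ and is at most $\mathbf P_W$. Applying Thm 2 to each limit point completes the proof. □

## B Analysis in Section 4

### B.1 The Proof of Theorem 3

Local stability does not allow the swap that bounded the cluster masses in Section A.2. Instead, we bound the mass of one cluster from above and from below, and the mass cancels.

Each cluster is a nonempty open polyhedron, so $p_i>0$. Local stability gives $a_i=E[X\mid C_i]$.

The invariance of $U$ is the principal subspace theorem of Tarpey et al. (1995), and its proof is short. The clusters depend only on the projection of $X$ onto $U$. The conditional mean of $X$ given this projection lies in $\Sigma U$. Hence $U\subset\Sigma U$, and the dimensions force equality.

The components of $X$ in $U$ and $U^\perp$ are thus independent. We work in an eigenbasis of $U$, with variances $\mu_1\ge\dots\ge\mu_d=\mu$. We write $\gamma$ for the Gaussian measure on $U$ and also for its density.

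Fix a cluster $C$ with center $a$ and mass $p$. Put $y=x-a$, and put $g_l=a_l-a$ for the other centers. The margin is

$$m(x)=\min_l\big(\|g_l\|^2/2-\langle g_l,y\rangle\big).$$

Let $F_l$ be the part of $\partial C$ on the $l$-th bisector. Let $\omega_l$ be the measure on $F_l$ with density $\gamma/\|g_l\|$ with respect to surface measure, which is counting measure if $d=1$. Set

$$\beta=\sum_l\omega_l(F_l)>0,\qquad \tau=p/\beta .$$

Let $\nu$ be the probability law that selects $g=g_l$ and $x\in F_l$ with weight $\omega_l(dx)/\beta$. Finally, put

$$q=\sqrt{E_\nu\|g\|^2/\tau},\qquad A=\tfrac12\langle a,\Sigma^{-1}a\rangle .$$

These facet measures are the ones in Pollard's (1982) formula for the K-means Hessian. The quantity $\tau$ plays the role of the temperature in deterministic annealing (Rose et al., 1990).

**Lemma 4.** *Every cluster satisfies:*

*(i) $\gamma(m>-t)\le p\,e^{t/\tau}$ for $t\ge0$.*

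*(ii) $E_\nu\langle v,y\rangle^2\le\tau$ for every unit $v\in U$, and $\lambda\le\tau$.*

*(iii) $\|\Sigma^{-1}a\|\le q/\sqrt\tau$ and $q^2\le2d$.*

*In addition:*

*(iv) Some cluster has $\tau\le2\mu$. For this cluster, $\rho=\min_l\|g_l\|$ satisfies $\sqrt\tau/\rho\le4e^q$.*

*Proof.* Let $F_l(r)$ be the part of $\{m=r\}$ on which the $l$-th affine function attains the minimum. By the coarea formula, for $G\ge0$,

$$\int G\,d\gamma=\int_{\mathbb R}\sum_l\int_{F_l(r)}\frac{G\gamma}{\|g_l\|}\;dr.\tag{5}$$

The bisectors are distinct hyperplanes. After $F_l(r)$ is translated into the $l$-th bisector, its indicator therefore converges almost everywhere to that of $F_l$ as $r\to0$.

(i) By Eqn (5) and dominated convergence, $t\mapsto\gamma(m>-t)$ has derivative $\beta$ at zero. This function is log-concave by Prékopa's theorem, because $m$ is concave. Its logarithm lies below its tangent at zero, which proves (i).

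(ii) Move $a$ to $a+tv$ for small $t>0$. Put $Y=\langle v,X-a\rangle$ and $\xi=tY-t^2/2$. Since $E[Y\mid C]=0$, local stability and Eqns (3) and (4) give

$$E\big[(|\xi|-|m|)_+\mathbf 1\{\xi\text{ opposes }m\}\big]\le pt^2/2.$$

Apply Eqn (5), substitute $r=tr'$, and divide by $t^2$. We have

$$\int(|Y|-|r'|)_+\mathbf 1\{r'Y<0\}\,dr'=Y^2/2.$$

As $t\to0$, Fatou's lemma therefore gives $\beta E_\nu Y^2\le p$. The same calculation applies to a unit eigenvector $v\perp U$ with eigenvalue $\lambda$. In that case $Y$ is independent of the component in $U$, and we obtain $\beta\lambda\le p$.

(iii) Let $f$ be smooth, with $f$ and $\nabla f$ of polynomial growth on $C$. The divergence theorem gives

$$\tau\,E[\nabla f-f\,\Sigma^{-1}x\mid C]=E_\nu[f\,g].\tag{6}$$

Taking $f=1$ yields

$$\tau\,\Sigma^{-1}a=-E_\nu g,\tag{7}$$

which proves the first bound. Next, take $f=y_j$ in the $j$-th component of Eqn (6), and sum over $j$. Since $\langle g,y\rangle=\|g\|^2/2$ on the boundary,

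$$q^2/2=d-E[\langle y,\Sigma^{-1}y\rangle\mid C]\le d.$$

(iv) Choose the center whose $d$-th coordinate has the largest absolute value $z$. We have $z>0$ because the centers span $U$. The $d$-th component of Eqn (7) gives $\tau z/\mu\le2z$.

Let $v=g_l/\rho$ for a nearest center, and let $f=\exp(\langle v,y\rangle/\rho)$. Then $f\le\sqrt e$ on $\bar C$, and $E[f\mid C]\ge1$ by Jensen's inequality. The $v$-component of Eqn (6) gives

$$\frac1\rho\le\sqrt e\,\Big(E\big[|\langle\Sigma^{-1}v,x\rangle|\ \big|\ C\big]+\frac q{\sqrt\tau}\Big).$$

Conditioning a Gaussian on a convex set does not increase its covariance (Brascamp & Lieb, 1976). The conditional expectation is thus at most

$$\|\Sigma^{-1}a\|+\mu^{-1/2}\le(q+\sqrt2)/\sqrt\tau.$$

Hence $\sqrt\tau/\rho\le\sqrt e\,(2q+\sqrt2)\le4e^q$. □

**Part (a).** This follows from Lem 4(ii) and (iv).

**Part (b).** We use the cluster in Lem 4(iv). For $s>0$, let $f_s$ be the density of $N(a,T_s)$, where $T_s=\mathrm{diag}(\min(\mu_j,s))$. Direct calculation gives

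$$L_s:=\log\frac{f_s}\gamma=I(s)+A+\langle\Sigma^{-1}a,y\rangle+\frac12\sum_{\mu_j>s}\Big(\frac1s-\frac1{\mu_j}\Big)(s-y_j^2),\tag{8}$$

where

$$I(s)=\frac12\sum_{\mu_j>s}\Big(\log\frac{\mu_j}s-1+\frac s{\mu_j}\Big).$$

*An upper bound on $p$.* The integral $\int e^{L_\tau}d\omega_l$ is at most the density of $\langle g_l,y\rangle$ under $f_\tau$ at the point $\|g_l\|^2/2$. This variable is a centered Gaussian. Since $\mu\ge\tau/2$, its variance lies between $\tau\|g_l\|^2/2$ and $\tau\|g_l\|^2$. Thus

$$\int e^{L_\tau}d\omega_l\le\frac1{\rho\sqrt\tau}\exp\Big(-\frac{\|g_l\|^2}{8\tau}\Big).$$

Move the exponential to the left, sum over $l$, and use $\beta=p/\tau$ and Lem 4(iv):

$$p\;E_\nu\exp\Big(L_\tau+\frac{\|g\|^2}{8\tau}\Big)\le\frac{K\sqrt\tau}\rho\le4Ke^q.$$

By Eqn (8) and Lem 4(ii) and (iii), $E_\nu L_\tau\ge I(\tau)+A-q$. Jensen's inequality now gives

$$\log p+A+I(\tau)\le\log(4K)+2q-q^2/8.\tag{9}$$

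*A lower bound on $p$.* Put $s=3\tau/2$, $t=s\log(2K)$ and $N=\#\{j:\mu_j>s\}$. Under $f_s$, the variable $\langle g_l,y\rangle$ has variance at most $s\|g_l\|^2$. Also $\|g_l\|^2/2+t\ge\|g_l\|\sqrt{2t}$. By a union bound, the event $\{m\le-t\}$ has $f_s$-probability at most $Ke^{-t/s}=1/2$.

Under $f_s$, Eqn (8) shows that $L_s$ has mean $I(s)+A$. Its variance is at most

$$s\|\Sigma^{-1}a\|^2+N/2\le(3q^2+N)/2.$$

By Chebyshev's inequality, $L_s\le I(s)+A+3q+\sqrt{2N}$ with probability at least $3/4$. This event and $\{m>-t\}$ hold together with probability at least $1/4$. Changing measure to $\gamma$ and applying Lem 4(i),

$$p\,(2K)^{3/2}\ge\gamma(m>-t)\ge\tfrac14\exp\big(-I(s)-A-3q-\sqrt{2N}\big).\tag{10}$$

*Comparison.* When we combine Eqns (9) and (10), both $p$ and $A$ cancel. Since $5q-q^2/8\le50$,

$$I(\tau)-I(s)\le\tfrac52\log K+\sqrt{2N}+54 .$$

Each $\mu_j>s$ contributes at least $\frac12(\log\frac32-\frac13)>\frac1{30}$ to the left side. All other contributions are nonnegative. Hence $N\le C_0\log K$ for an absolute constant $C_0$.

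Finally, $s\le3\mu$, and by (a) every eigenvalue above $3\mu$ belongs to $U$. There are therefore at most $N$ such eigenvalues.

**Part (c).** Put $s=\lambda/2$, so that $s\le\mu$ by (a). Let $\Lambda=\prod_{j\le d}(\mu_j/s)$. The density $\gamma$ is at least $\Lambda^{-1/2}$ times that of $N(0,s\mathbf I)$. By Markov's inequality,

$$\gamma(\|x\|^2<\lambda d)\ge\Lambda^{-1/2}/2.$$

Consider any cluster. By Jensen's inequality, translating a centered ball by $a$ multiplies its Gaussian measure by at least $e^{-A}$. We also have $m\ge-\|y\|^2/2$ and $\tau\ge\lambda$. Lem 4(i) with $t=\lambda d/2$ gives

$$p\,e^{d/2}\ge\gamma(\|y\|^2<\lambda d)\ge e^{-A}\Lambda^{-1/2}/2 .$$

The function $V(x)=\frac12\langle x,(\Sigma^{-1}-s\Sigma^{-2})x\rangle$ is convex on $U$. By Lem 4(iii) and $\tau\ge\lambda$,

$$A=V(a)+\tfrac s2\|\Sigma^{-1}a\|^2\le V(a)+d/2.$$

Sum over the clusters, and apply Jensen's inequality within each:

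$$\tfrac12Ke^{-d}\Lambda^{-1/2}\le\sum_ip_ie^{V(a_i)}\le\int e^V d\gamma=\Lambda^{1/2}.$$

Thus $K\le2e^d\Lambda$. Since $\mu_j\le\lambda_j$, this proves (c). □

### B.2 The Proof of Corollary 3

We have $\mu\le\lambda_d$ and $\lambda\ge\lambda_{d+1}$. Thm 3(b) gives $3\lambda_d\ge\lambda_{\lfloor C_0\log K\rfloor+1}$, so $d=O(\log K)$. Since $\sum_{j\le d}\log(\lambda_j/\lambda_{d+1})=O(d)$, Thm 3(c) gives $\log K=O(d)$.

By Thm 3(a), $\lambda_{d+1}\le\lambda\le2\lambda_d$, and so $\lambda=\Theta((\log K)^{-b})$. For the linear kernel $\mathrm{Err}(\mathbf W)=\lambda$, which proves (a).

For (b), let $v\perp U$ be a unit eigenvector with eigenvalue $\lambda$. Take $h(x)=\langle v,x\rangle\psi(x)$ from Lem 2. This function vanishes at every $a_i$. It also has mean zero on every cluster, because reflection along $v$ preserves $P$, $\psi$ and the clusters. So $h\perp\mathrm{col}(\mathbf W)$ for both choices of samples.

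With probability at least $1/2$, both $\langle v,X\rangle^2\ge\lambda/4$ and $\|X\|^2\le10\,\mathrm{tr}\,\Sigma$ hold. Hence $E\,h(X)^2=\Omega(\lambda)$, and Eqn (1) completes the proof. □

## References

Brascamp, H. J. and Lieb, E. H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

Impagliazzo, R., Moore, C., and Russell, A. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 2014.

Kanungo, T., Mount, D., Netanyahu, N., Piatko, C., Silverman, R., and Wu, A. A local search approximation algorithm for k-means clustering. *Comput. Geom.*, 2004.

Kumar, S., Mohri, M., and Talwalkar, A. Sampling methods for the Nyström method. *JMLR*, 2012.

Levrard, C. Nonasymptotic bounds for vector quantization in Hilbert spaces. *Ann. Statist.*, 2015.

Lim, W., Kim, M., Park, H., and Jung, K. Double Nyström method: An efficient and accurate Nyström scheme for large-scale data sets. *ICML*, 2015, with supplementary material.

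Luschgy, H. and Pagès, G. Functional quantization of Gaussian processes. *J. Funct. Anal.*, 2002.

Luschgy, H. and Pagès, G. Functional quantization and metric entropy for Riemann–Liouville processes. arXiv:math/0502375, 2005.

Oglic, D. and Gärtner, T. Nyström method with kernel k-means++ samples as landmarks. *ICML*, 2017.

Pagès, G. Quadratic optimal functional quantization of stochastic processes and numerical applications. arXiv:0706.4450, 2007.

Pollard, D. A central limit theorem for k-means clustering. *Ann. Probab.*, 1982.

Rose, K., Gurewitz, E., and Fox, G. Statistical mechanics and phase transitions in clustering. *Phys. Rev. Lett.*, 1990.

Rudi, A., Camoriano, R., and Rosasco, L. Less is more: Nyström computational regularization. *NIPS*, 2015.

Tarpey, T., Li, L., and Flury, B. Principal points and self-consistent points of elliptical distributions. *Ann. Statist.*, 1995.

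Telgarsky, M. and Vattani, A. Hartigan's method: k-means clustering without Voronoi. *AISTATS*, 2010.

Zhang, K. and Kwok, J. T. Clustered Nyström method for large scale manifold learning and dimension reduction. *IEEE Trans. Neural Networks*, 2010.
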